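# STABLE POLYNOMIAL-TIME RECONSTRUCTION FROM CORRUPTED MEASUREMENTS BEYOND THE ℓ₁ LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study recovery of an $s$-sparse signal from measurements with $t$ adversarial corruptions. Let the signal and the corruptions be represented in orthonormal systems with mutual coherence $\mu$. Coherence-based guarantees require $st\mu^2$ to be small. We give a decoder that runs in polynomial time whenever $st\mu^2$ is at most an arbitrary constant and the lower restricted isometry bound is at least an arbitrary positive constant. Its noise amplification is optimal up to an absolute factor. It extends to bounded incoherent frames and to incoherent sensing matrices with a sufficiently strong restricted isometry property.

For $m$ Fourier samples, taken at sufficiently many random points or on an oversampled grid, it corrects $Km/s$ errors for any fixed $K$, provided these are a small fraction of all samples. In the same setting, $\ell_1$ minimization fails at $O(m/s)$ errors, and for large $ps$ the threshold of $\ell_p$ minimization has order $m/(ps)$.

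***Index Terms***— Compressive sensing, Sparse corruptions, Coherence, Nonconvex optimization, Restricted isometry

## 1. INTRODUCTION

In compressed sensing with corruptions [2, 3] one observes

$$y=Ax+\Omega f+\zeta=\Phi z+\zeta,\qquad \Phi=[A\ \ \Omega],\quad z=(x,f).\tag{1}$$

Here $A\in\mathbb C^{m\times n}$, $\Phi\in\mathbb C^{m\times N}$ and $\|\zeta\|\le\epsilon$. Unmarked norms are Euclidean. We call $z$ *$(s,t)$-sparse* if $x$ has at most $s$ nonzero entries and $f$ has at most $t$. All our guarantees hold simultaneously for every such $z$ and every $\zeta$.

Filipović [1] proposed the noiseless form of the program

$$\min_{\hat x,\hat f}\ \|\hat x\|_p^p+\lambda\|\hat f\|_p^p\quad\text{subject to}\quad\|A\hat x+\Omega\hat f-y\|\le\epsilon,\tag{2}$$

with $0<p\le1$, and gave a restricted isometry condition under which its global minimizer is $z$. For small $p$, the condition allows $\Phi$ to be badly conditioned on sparse vectors. Two questions remain. How many more corruptions does nonconvex decoding correct than $\ell_1$ decoding? Can an efficient algorithm provably obtain this gain?

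Theorem 1 gives an efficient decoder for arbitrarily bad, but fixed, conditioning, as long as the sparsity exceeds the coherence bound by a fixed factor and an upper frame bound holds. Theorem 2 applies it to random and to oversampled Fourier measurements. There $\ell_p$ minimization gains a factor of order $1/p$, and every fixed gain is attainable in polynomial time. The best possible noise amplification is exponential in $st/m$.

### 1.1. Previous work

Deterministic guarantees for (1) go back to the Donoho–Stark uncertainty principle [4]. Its stable form [5] and the recovery results in [6] require $st\mu^2$ to be below an absolute constant. For randomly sampled bounded orthonormal systems, the uniform $\ell_1$ guarantee of [7] likewise needs $st\le cm$. The closest algorithmic result is that of Dragotti and Lu [8]. For the Fourier and canonical bases and exact data, they find all representations with $st<m/2$ in polynomial time. Many more corruptions can be corrected if their locations are random [9].

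For Gaussian matrices, $\ell_1$ decoding corrects an adversarial fraction of about $0.239$, and global $\ell_p$ minimization approaches $1/2$; see [10, 11]. The possible gain in that model is therefore bounded.

In ordinary compressed sensing, any isometry constant below $1$ at order $2s+2$ suffices for $\ell_p$ recovery with small $p$ [12], but $\ell_p$ minimization is NP-hard in general [13]. The $\ell_1$ program can fail at isometry constants near $1/\sqrt2$ [14]. Greedy guarantees allow a large restricted condition number only if it persists at a proportionally larger sparsity [15]. For Fourier measurements the condition number grows exponentially, so these guarantees do not reach large $st/m$.

Our decoder combines Maurey's sampling argument [16], used algorithmically in [17], with support merging and pruning as in [18]. Used on all coordinates at once, the sampling argument needs about $\log N$ samples and gives quasi-polynomial time. We show that it is only needed on a short, adaptively found sequence of small sets. Lemma 1 below is due to Nazarov [20]. Concentrated test functions like those in Section 3 are a known obstruction to stability [21].

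### 1.2. Organization of the paper

Section 2 presents the decoder and its analysis. Section 3 treats Fourier measurements and proves the upper and lower bounds. Section 4 discusses limitations.

## 2. RESTRICTED ISOMETRY PROPERTY AND THE DECODER

**Definition 1.** Let $\sigma_{s,t}$ be the minimum of $\|\Phi z\|$ over $(s,t)$-sparse unit vectors.

Thus $\sigma_{s,t}^2\ge1-\delta_{s,t}$, where $\delta_{s,t}$ is the generalized isometry constant of [2]. We write $\delta_s(A)$ for the ordinary isometry constant of $A$. Give each column of $A$ the weight $w_j=1/s$ and each column of $\Omega$ the weight $w_j=1/t$, and put $w(J)=\sum_{j\in J}w_j$. The block $\Omega$ may be absent. Running time counts arithmetic operations, comparisons and square roots.

**Theorem 1.** *Let $K,B\ge1$, $0<\sigma\le1$ and $L=\lceil100B/\sigma^2\rceil$. Suppose that $\Phi^*\Phi=I+E+\Delta$, with $E$ given, and that*

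1. *$|E_{ij}|^2\le Kw_iw_j$ for all $i,j$;*
2. *$|\langle u,\Delta v\rangle|\le\frac{\sigma}{200\sqrt B}\|u\|\|v\|$ for all $(2s,2t)$-sparse $u,v$;*
3. *$\|\Phi u\|^2\le B\|u\|^2$ for all $(Ls,Lt)$-sparse $u$;*
4. *$\sigma_{2s,2t}\ge\sigma$.*

*Then, for any integer $k\ge1$, a deterministic algorithm that does not know $\epsilon$ returns an $(s,t)$-sparse $\hat z$ with*

$$\|\hat z-z\|\le\frac{101B\epsilon+2^{-k}\|y\|}{\sigma}\tag{3}$$

*in $km\,N^{O(KB^4\sigma^{-8})}$ operations.*

*Proof.* Let $H$ keep the $s$ largest entries, in modulus, of the first block of a vector and the $t$ largest of the second. Let $Q(g)$ be the index set of the $Ls$ largest entries of the first block of $g$ and the $Lt$ largest of the second. A block with fewer entries is taken whole. Put $q=\lceil14400KL^3\rceil$, and let $E_j$ be the $j$-th column of $E$.

The algorithm starts from zero and makes $k$ passes. Given the current $(s,t)$-sparse estimate $z_0$, a pass computes

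$$\rho=\|y-\Phi z_0\|,\qquad g_0=z_0+\Phi^*(y-\Phi z_0),$$

$$\mathcal A=\{0\}\cup\Big\{\frac{6\rho\,\omega}{\sigma\sqrt{w_j}}E_j:\ 1\le j\le N,\ \omega\in\{\pm1,\pm i\}\Big\}.$$

Let $\mathcal B$ be the set of averages of $q$ elements of $\mathcal A$, with repetition allowed. For every sequence $(b_1,\dots,b_L)\in\mathcal B^L$, start with $J=\operatorname{supp}z_0$ and perform

$$u\leftarrow H\big((g_0-b_\ell)_J\big),\qquad J\leftarrow J\cup Q\big(\Phi^*(y-\Phi u)\big),\qquad \ell=1,\dots,L.\tag{4}$$

The pass returns the vector of smallest residual among $z_0$ and all the vectors $u$. There are at most $(4N+1)^{qL}$ sequences, which gives the running time.

We claim that a pass halves the residual if $\rho\ge100B\epsilon$. We may assume $\rho>0$ and rescale to $\rho=1$. Put $h=z-z_0$. By condition 4,

$$\|h\|\le R:=2/\sigma,\qquad 25BR^2\le L.$$

Throughout (4), $w(J)\le2+2L^2\le4L^2$.

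*Step 1: for any current $J$, some choice of $b_\ell$ recovers $z_J$ approximately.* The support of $h$ has weight at most $4$, so

$$\sum_j\sqrt{w_j}\,\big(|\operatorname{Re}h_j|+|\operatorname{Im}h_j|\big)\le2\sqrt2\,R\le3R.$$

Hence $Eh$ is a convex combination of elements of $\mathcal A$. By condition 1, the restriction of each element to $J$ has squared norm at most $9R^2Kw(J)$. Sample $q$ elements independently according to this convex combination. The restriction of their average to $J$ has variance at most $36R^2KL^2/q\le10^{-4}/B$. Thus some $b\in\mathcal B$ satisfies

$$\|(Eh-b)_J\|\le\frac1{100\sqrt B}.$$

Choose $b_\ell=b$. Since $g_0=z+Eh+\Delta h+\Phi^*\zeta$, we have $(g_0-b)_J=z_J+\nu$, where

$$\nu=(Eh-b+\Delta h+\Phi^*\zeta)_J.$$

Let $U=\operatorname{supp}u\cup\operatorname{supp}z_J$. It has at most $2s$ and $2t$ indices in the two blocks, so conditions 2 and 3 give

$$\|\nu_U\|\le\frac1{100\sqrt B}+\frac{\sigma R}{200\sqrt B}+\sqrt B\,\epsilon\le\frac3{100\sqrt B}.$$

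The vector $u$ is a best $(s,t)$-sparse approximation of $(z_J+\nu)_U$. Therefore $\|u-z_J\|\le2\|\nu_U\|$, and the residual $v=y-\Phi u$ satisfies

$$\|v-\Phi z_{J^c}\|\le\sqrt B\,\|u-z_J\|+\epsilon\le\tfrac1{10}.\tag{5}$$

*Step 2: if the residual is still large, $J$ gains a fixed amount of the energy of $z$.* Suppose $\|v\|>1/2$. Put $g=\Phi^*v$ and $Q=Q(g)$. By (5),

$$\operatorname{Re}\langle g,z_{J^c}\rangle\ge\|v\|\big(\|v\|-\tfrac1{10}\big)>\tfrac25\|v\|.\tag{6}$$

Condition 3 gives $\|g_Q\|\le\sqrt B\|v\|$. By the choice of $Q$, the restriction of $g$ to $\operatorname{supp}z\setminus Q$ has norm at most $\|g_Q\|/\sqrt L$. Also $\|z_{J^c}\|=\|h_{J^c}\|\le R$. The indices outside $Q$ therefore contribute at most $R\sqrt{B/L}\,\|v\|\le\|v\|/5$ to (6). The remaining indices contribute at most $\sqrt B\|v\|\,\|z_{Q\setminus J}\|$. Hence

$$\|z_{Q\setminus J}\|^2>\frac1{25B}.\tag{7}$$

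Now choose each $b_\ell$ as in Step 1. The successive sets $Q\setminus J$ are disjoint and avoid $\operatorname{supp}z_0$. If all $L$ residuals exceeded $1/2$, then (7) would give $\|h\|^2>L/(25B)\ge R^2$. This contradiction proves the claim.

The residual never increases, so after $k$ passes it is at most $\max(100B\epsilon,2^{-k}\|y\|)$. Condition 4 now gives (3). $\square$

**Corollary 1.** *Let $\mu$ be the largest modulus of an entry of $A^*\Omega$. Suppose $st\mu^2\le K$ and $\sigma_{2s,2t}\ge\sigma$. The conclusion of Theorem 1 holds in each of the following cases.*

*(a) $\Omega$ has orthonormal columns and $\delta_{Ls}(A)\le\sigma/400$, with $B=3$. This includes every $A$ with orthonormal columns.*

*(b) $\Phi$ has unit columns and operator norm at most $\sqrt B$, and the coherences of $A$ and $\Omega$ are at most $\sqrt K/s$ and $\sqrt K/t$.*

*Proof.* In (a), let $E$ consist of the two off-diagonal blocks of $\Phi^*\Phi$. Condition 2 follows from $\delta_{4s}(A)\le\sigma/400$. Condition 3 follows from $\|Ax+\Omega f\|\le\sqrt2\|x\|+\|f\|$ for $Ls$-sparse $x$. In (b), take $\Delta=0$. $\square$

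Every decoder has worst-case error at least $\epsilon/\sigma_{2s,2t}$. To see this, write an extremal vector $h$ with $\|\Phi h\|=2\epsilon$ as a difference $z-z'$ of $(s,t)$-sparse vectors, and observe $\Phi(z+z')/2$. Thus in case (a), with $\sigma=\sigma_{2s,2t}$, the noise term in (3) is optimal up to an absolute factor.

The hypothesis of [1, Theorem 1], with its parameter $b$, implies $\sigma_{2s,2t}>1/b$. So for two orthonormal systems with $st\mu^2$ and $b$ bounded, the recovery promised there for the global $\ell_p$ minimizer is achieved in polynomial time, to any prescribed accuracy.

## 3. FOURIER MEASUREMENTS

Let $\Omega=I$ and

$$A_{kj}=m^{-1/2}e^{2\pi ij\theta_k},\qquad 1\le k\le m,\quad 0\le j<n,$$

where $n\ge2$ and $\theta_k\in\mathbb T=\mathbb R/\mathbb Z$. Then $\mu^2=1/m$. We write $|W|$ for the measure of $W\subset\mathbb T$ and $|\theta|$ for the distance from $\theta$ to $0$.

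**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge1$, $1\le s\le n$, $1\le t\le cm$ and $st\le Km$. Assume one of two sampling schemes:*

- *(R) the $\theta_k$ are independent and uniform, and $e^{CK}s\log^4n\le m\le n$;*
- *(G) $\theta_k=k/m$ and $m\ge50n$.*

*The following hold always in case (G), and with probability at least $1-1/n$ in case (R).*

*(a) The decoder of Theorem 1 recovers every $(s,t)$-sparse $z$ with error at most $e^{CK}(\epsilon+2^{-k}\|y\|)$, in $k(m+n)^{\exp(CK)}$ operations.*

*(b) If $0<p\le1$, $t\le cm/(ps)$ and $\lambda=(s/t)^{1-p/2}$, then every minimizer of (2) is within $e^{CK}\epsilon$ of $z$.*

*(c) If $0<p\le1$ and $ps\ge204$, there is a pair $(x,f)$ with $\|x\|_0\le s$ and $\|f\|_0\le204\,m/(ps)$ that does not minimize the noiseless program (2) for any $\lambda>0$.*

*(d) Every decoder has worst-case error at least $c\,e^{c\,st/m}\epsilon$ on $(s,t)$-sparse pairs. This part holds for arbitrary sampling points.*

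For large $s$, part (a) corrects $\lfloor Km/s\rfloor$ errors, while by (c) no weighting $\lambda$ lets $\ell_1$ minimization correct $204m/s$.

The proof uses two lemmas. For completeness we derive the first, which is Nazarov's [20], from the classical Turán–Nazarov inequality [19]. That inequality states that for a trigonometric polynomial $P$ with $s$ terms and a set $Y\subset\mathbb T$ of positive measure,

$$\sup_{\mathbb T}|P|\le(C/|Y|)^{s-1}\sup_Y|P|.\tag{8}$$

**Lemma 1.** *There is an absolute constant $\Gamma\ge2$ such that, if $P$ has at most $s$ terms and $|W|\le1/2$, then*

$$\int_{W^c}|P|^2\ge e^{-\Gamma s|W|}\int_{\mathbb T}|P|^2.$$

*Proof.* We may assume that $P$ has exactly $s$ terms and that $\tau=|W|>0$. If $\tau>1/4$, apply (8) to the subset of $W^c$ on which $|P|^2\le4\int_{W^c}|P|^2$. This subset has measure at least $1/4$, and the claim follows for large $\Gamma$.

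For $\tau\le1/4$ we use induction on the diameter of the set of frequencies. A single frequency is covered by $1-\tau\ge e^{-2\tau}$. Otherwise split the frequencies by parity, writing $P=u+v$, where $u$ has $s_0$ terms and $v$ has $s_1\le s_0$ terms. Put

$$U=W\cup(W+\tfrac12),\quad V=W\cap(W+\tfrac12),\quad |U|=\tau+d,\quad |V|=\tau-d.$$

The sets $U,V$ and the functions $|u|,|v|$ have period $1/2$. After the substitution $\theta\mapsto2\theta$, the induction hypothesis applies to them. Let

$$\alpha=\Gamma s_0,\quad\beta=\Gamma s_1,\quad G=e^{-(\alpha+\beta)\tau},\quad G_1=e^{-\beta(\tau+d)}\ge G,\quad\eta=\frac{1-G_1}{1+G_1-2G}\in[0,1].$$

The case $\eta=0$ occurs only if $v=0$, and then the terms containing $v$ below are omitted.

The functions $u,v$ are orthogonal on $U^c$. On $U\setminus W$ we use $|P|^2\ge(1-\eta)|u|^2-(\eta^{-1}-1)|v|^2$. This set and its translate by $1/2$ partition $U\setminus V$, so

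$$\int_{W^c}|P|^2\ge\frac{1+\eta}2\int_{U^c}|u|^2+\frac{1-\eta}2\int_{V^c}|u|^2+\int_{U^c}|v|^2-\frac{\eta^{-1}-1}2\int_U|v|^2 .$$

Since $(\eta^{-1}-1)/2=(G_1-G)/(1-G_1)$, the last two terms total at least $G\int|v|^2$ by induction. The first two total at least $G\int|u|^2$ if

$$\tfrac{1+\eta}2e^{-\alpha d}+\tfrac{1-\eta}2e^{\alpha d}\ge e^{-\beta\tau}.$$

With $\phi(r)=1-e^{-r}$, this rearranges to

$$e^{(\alpha-\beta)d}\,\phi(\alpha\tau-\beta d)\,\phi(\alpha d+\beta\tau)\ge\phi(\alpha\tau+\beta\tau)\,\phi(\alpha d-\beta\tau).$$

If $\alpha d\le\beta\tau$, the right side is nonpositive and the left side is nonnegative. Otherwise, log-concavity of $\phi$ bounds the right side by $\phi(\alpha\tau-\beta\tau)\phi(\alpha d+\beta\tau)$. This is at most the left side, because $d\le\tau$ and $\beta\le\alpha$. $\square$

**Lemma 2.** *There are absolute constants $c_0\in(0,1]$ and $C_0$ such that, for $1\le t\le m/4$,*

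$$\sigma_{s,t}\ge c_0e^{-C_0st/m}.$$

*This holds in case (G). For independent uniform points it holds with probability at least $1-n^{-2}$, provided $e^{C_0(1+st/m)}s\log^4n\le m\le n$.*

*Proof.* It suffices to show, for all $s$-sparse unit vectors $x$ and all sets $T$ of at most $t$ rows, that $\|Ax\|\le\sqrt2$ and

$$\|(Ax)_{T^c}\|\ge c\,e^{-Cst/m}.\tag{9}$$

Indeed, if $f$ is supported on $T$, then $\|Ax+f\|\ge\|(Ax)_{T^c}\|$ and $\|f\|\le\|Ax+f\|+\sqrt2$. Write $P(\theta)=\sum_jx_je^{2\pi ij\theta}$.

*Random points.* We use the following result [22, Theorem 12.31], valid for $0<\delta<1$:

$$m\ge C\delta^{-2}s\log^4n\quad\Longrightarrow\quad\mathbb P\big(\delta_s(A)>\delta\big)\le n^{-\log^3n}.\tag{10}$$

It gives the upper bound on $\|Ax\|$. Put $\tau=t/m$, $\gamma=e^{-\Gamma s\tau}$ and $v=|P|^2$. Let $W$ be a set of measure $\tau$ on which $v$ is largest, and let $a_*\le1/\tau$ be the corresponding threshold. By Lemma 1,

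$$\int\min(v,a_*)-\tau a_*=\int_{W^c}v\ge\gamma.$$

Round $a_*$ up to a multiple $a$ of $\gamma/(4\tau)$. There are at most $4/\gamma+2$ possible values of $a$. Define

$$Z_a=\sup_x\Big|\frac1m\sum_k\min(v(\theta_k),a)-\int\min(v,a)\Big|,$$

with the supremum over $s$-sparse unit vectors. Then

$$\|(Ax)_{T^c}\|^2\ge\frac1m\sum_k\min(v(\theta_k),a)-\tau a\ge\frac{3\gamma}4-Z_a.$$

Let $\varepsilon_k$ be independent random signs. Symmetrization, contraction and desymmetrization [23, Ch. 11] give

$$\mathbb EZ_a\le4\,\mathbb E\sup_x\Big|\frac1m\sum_k\varepsilon_kv(\theta_k)\Big|\le8\,\mathbb E\delta_s(A)+\frac4{\sqrt m}.$$

By (10) and the trivial bound $\delta_s(A)\le s$, this is at most $\gamma/8$ for large $C_0$. The functions $\min(v,a)$ take values in $[0,s]$ and have variance at most $s$. Talagrand's inequality in Bousquet's form [23, Ch. 12] therefore gives $\mathbb P(Z_a>\gamma/4)\le e^{-c\gamma^2m/s}$. A union bound over $a$ proves (9).

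*Grid points.* Here $A$ has orthonormal columns. Shift the frequencies so that $|j|\le m/100$, which does not change $|P|$. Put $X(r)=m^{-1/2}P(r/m)$. In $L^2(0,m)$ we have $\|X\|=1$ and $\|X^{(M)}\|\le(\pi/50)^M$ for every $M\ge1$.

Call an integer $\xi$ good if at least $M$ of $\xi+1,\dots,\xi+2M$ lie outside $T$ modulo $m$. By double counting, at most $2t$ residues are not good. Let $Y\subset[0,m]$ be the union of the intervals $[\xi,\xi+1]$ with $\xi$ good. Lemma 1 gives $\|X\|_{L^2(Y)}\ge e^{-\Gamma st/m}$.

On each such interval, interpolate $X$ at $M$ of the uncorrupted integers in its window. The moduli of the Lagrange basis polynomials sum to at most $(4M)^{M-1}/(M-1)!\le(4e)^M$. The remainder is at most $(2e)^M\sup_{[\xi,\xi+2M]}|X^{(M)}|$. We sum over $\xi$, using $\sup|g|^2\le2\int(|g|^2+|g'|^2)$ on unit intervals and $2e\pi/50<1/2$. This gives

$$e^{-\Gamma st/m}\le(4e)^M\sqrt{2M}\,\|(Ax)_{T^c}\|+\sqrt{8M}\,2^{-M}.$$

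Taking $M=\lceil C(1+st/m)\rceil$ proves (9). $\square$

*Proof of Theorem 2.* Fix an integer $a$ with $\sqrt{2/a}\le c_0/8$, and put

$$\sigma=c_0\exp\big(-C_0(a+1)^2st/m\big).$$

For small $c$ and large $C$, Lemma 2 and (10) give, with $L=\lceil300/\sigma^2\rceil$,

$$\sigma_{(a+1)s,(a+1)t}\ge\sigma,\qquad\delta_{\max(L,a)s}(A)\le\sigma/400.$$

We also need the following property. For every $r\le s$, each of the $r$ arcs of length $1/r$ centred at the multiples of $1/r$ contains between $m/(2r)$ and $2m/r$ sampling points. This is immediate in case (G) and follows from Chernoff's bound in case (R). In case (R), the total failure probability is at most $1/n$.

*(a)* Apply Corollary 1(a).

*(b)* We use the block decomposition of [1, 24]. The objective in (2) is proportional to

$$\mathcal N(x,f)=s^{p/2-1}\|x\|_p^p+t^{p/2-1}\|f\|_p^p.$$

Let $h$ be the difference between a minimizer and $z$, and let $h_0$ be its restriction to $\operatorname{supp}z$. Optimality, the triangle inequality for $\mathcal N$ and Hölder's inequality give

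$$\mathcal N(h-h_0)\le\mathcal N(h_0)\le2^{1-p/2}\|h_0\|^p.$$

Split $h-h_0=h_1+h_2+\cdots$, where each $h_i$ takes the next $as$ largest entries of the first block and the next $at$ largest of the second. Then $\|h_{i+1}\|^p\le a^{p/2-1}\mathcal N(h_i)$ for $i\ge1$. Hence

$$\sum_{i\ge2}\|h_i\|\le(2/a)^{1/p-1/2}\|h_0\|\le\frac{c_0}4\,2^{-1/p}\|h_0\|\le\frac\sigma4\|h_0\|.$$

The last step uses $pst\le cm$ with $c$ small. Since $\|\Phi h\|\le2\epsilon$ and $\|\Phi h_i\|\le2\|h_i\|$,

$$\sigma\|h_0+h_1\|\le2\epsilon+\tfrac\sigma2\|h_0\|.$$

It follows that $\|h\|\le5\epsilon/\sigma$.

For the last two parts, let $q\le s$ be a positive integer, put $r=\lfloor s/q\rfloor\ge s/(2q)$, and let $x$ be the coefficient vector of

$$P(\theta)=\Big(\frac1r\sum_{j=0}^{r-1}e^{2\pi ij\theta}\Big)^q.$$

Then $x$ is $s$-sparse, $\|x\|^2\ge1/s$, and $|P(\theta)|\le(2r|\theta|)^{-q}$.

*(c)* Take $q=\lceil2/p\rceil$, so that $2\le pq\le3$ and $r\ge ps/6$. On the arc of length $1/r$ centred at $0$ we have $|P|^p\ge(2/\pi)^3>1/4$. On the arc centred at $j/r$, where $0<|j|\le r/2$, we have $|P|^p\le(2|j|-1)^{-2}$.

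Let $T$ index the points in the arcs with $|j|\le8$. Then $|T|\le34m/r\le204m/(ps)$, and

$$\sum_{k\notin T}|P(\theta_k)|^p\le\frac{4m}r\sum_{j>8}\frac1{(2j-1)^2}\le\frac m{8r}\le\sum_{k\in T}|P(\theta_k)|^p.$$

With $f=-(Ax)_T$, the feasible pair $(0,(Ax)_{T^c})$ has a strictly smaller objective than $(x,f)$ for every $\lambda>0$.

*(d)* Put $\kappa=st/m$. If $\kappa<8$, the trivial lower bound $\epsilon/2$ suffices. Otherwise take $q=\lfloor\kappa/8\rfloor$ and $\tau=t/(4m)$. Then $2r\tau\ge2$, so

$$\int_{|\theta|>\tau}|P|^2\le2\tau4^{-q}.$$

Translate $P$ by a uniformly random $\alpha\in\mathbb T$, which changes only the phases of $x$, and let $T=\{k:|\theta_k-\alpha|\le\tau\}$. Then $\mathbb E|T|=t/2$ and $\mathbb E\|(Ax)_{T^c}\|^2\le2\tau4^{-q}$. By Markov's inequality, some $\alpha$ gives

$$|T|\le t,\qquad\|(Ax)_{T^c}\|^2\le4\tau4^{-q}\le\kappa4^{-q}\|x\|^2.$$

Rescale so that $\|x\|=2^q\epsilon/\sqrt\kappa$. The observation $y=0$ is then consistent with both $(x,-(Ax)_T)$ and $(0,0)$. On one of them, any decoder has error at least $2^{q-1}\epsilon/\sqrt\kappa$. $\square$

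## 4. CONCLUSIONS

For pairs of orthonormal systems, and in the other cases of Corollary 1, recovery with bounded noise amplification is possible in polynomial time whenever it is possible at all, at any fixed multiple of the coherence bound. For the Fourier measurements of Theorem 2, this gives an arbitrarily large constant-factor improvement over $\ell_1$ decoding. It also determines the order of the gain from the nonconvex program of [1].

The decoder is a complexity result and is not practical, since its exponent grows quickly with $K$ and $1/\sigma$. We make no claim about the reweighted least squares iteration used in [1]. The condition on $\sigma_{2s,2t}$ cannot be dropped: Dirac combs make recovery impossible for square Fourier matrices of suitable composite orders [4]. It remains open whether the degree of the polynomial running time can be made independent of $K$ and $\sigma$.
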